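\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Optimal Ordering of Push and Pull Rounds\\ in Fully Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that one node of a fully connected network of $n$ nodes holds a piece of data and that $t$ rounds are available to spread it. In each round either the infected nodes push the data to $c$ random peers, or the susceptible nodes try to pull it from $c$ random peers. We ask which of the $2^t$ sequences of rounds maximizes the expected number of infected nodes at the end. The answer is the same for all $n$, $c$ and $t$: push in the first half of the rounds and pull in the second half. For $n\ge 2c+3$ no other sequence is optimal, apart from the choice of the middle round when $t$ is odd. We also show that
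1) pulling in the first half and pushing in the second is the worst sequence;
2) the optimal sequence stays optimal if calls fail independently, whereas the reverse order is optimal for mixed binomial fanouts;
3) for fixed $c$ and $(c+1)^t$ of order $n$, every sequence has an explicit limit performance, and pure push and pure pull miss the optimum by a positive proportion of the network;
4) for fixed $c$ and $(c+1)^t\le(c+2)n\log n$, observing the network can reduce the expected number of susceptible nodes only by a factor $1-o(1)$.
\end{abstract}

\section{Introduction}

An \emph{epidemic algorithm} spreads data through calls between randomly chosen nodes. A node is \emph{infected} once it has the data and \emph{susceptible} until then. In a \emph{push} round every infected node calls $c$ distinct random peers and infects them. In a \emph{pull} round every susceptible node calls $c$ distinct random peers and becomes infected if one of them is. The number $c$ is the \emph{fanout}. Our network is fully connected: each of its $n$ nodes can call all of the others.

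\c{C}a\u{g}lar and Sezer \cite{CS} compare the two kinds of round. They show that in a large network with a positive proportion of infected nodes, a pull round infects more nodes on average. Motivated in part by the number of calls, they then propose to push until about half of the network is infected and to pull afterwards, adjusting the fanout along the way. They note that the nodes would need some way of detecting the infection level.

This suggests a question about the rounds themselves. Nodes that know nothing of the infection level can still follow a \emph{schedule}, that is, a sequence of $t$ push and pull rounds fixed in advance. \emph{Which schedule infects the most nodes on average?} Comparing single rounds does not settle this. Pull is at least as good as push for one round from every state, and yet always pulling is not optimal. We show that, for a single source, an optimal schedule does not depend on $n$ or $c$: it changes from push to pull at \emph{half time}. If $t\approx\log_{c+1}n$, the change comes when only about $\sqrt n$ nodes are infected.

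Section \ref{s:rep} writes the performance of a schedule as the probability that two independently growing sets are disjoint. Section \ref{s:num} uses this to rank all schedules in a small example. Section \ref{s:opt} has the main results. Theorem \ref{t:exchange} is an exchange inequality: from any initial state and at any place in a schedule, push followed by pull is at least as good as pull followed by push. Theorem \ref{t:half} identifies the best and the worst schedule for a single source. Both are exact for every $n$. They also cover two classes of random fanouts, in one of which push and pull trade places.

The remaining results are for constant fanout. Subsection \ref{ss:k} bounds the optimal number of push rounds when there are several sources. Subsection \ref{ss:large} returns to one source and computes how much the other schedules lose when $c$ is fixed and $(c+1)^t$ is of order $n$. Subsection \ref{ss:feedback} shows that for fixed $c$ and $(c+1)^t\le(c+2)n\log n$ the half time schedule is asymptotically optimal even among algorithms that observe the whole network.

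We count rounds and not calls. The two counts agree if every node starts with its own piece of data and a call transfers all pieces held by the sender. Each round then uses $cn$ calls, and Theorem \ref{t:half}, applied to each piece, maximizes the expected number of deliveries.

The advice to push while the data is new and to pull when it is old goes back to \cite{Demers}; see also \cite{KSSV}. The closest works that we know choose the switching round so as to save messages. The paper \cite{SM} does so in a deterministic approximation, and \cite{GMS} by simulation on scale-free networks. The paper \cite{MHM} proves that push-then-pull uses the optimal order of rounds and messages. It also compares the one round means for all $n$, points out that the variance of pull is a handicap early on, and recommends switching early enough to avoid wasted pushes. The dissemination times of pure push and pure pull are known up to additive constants \cite{Pittel,DK} and, for $c=1$, in distribution \cite{DPR,PR}. We know of no earlier work that optimizes over all schedules or finds an exact optimum in a finite network.

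Several of our tools are known. The time reversal between push and pull is the symmetry lemma of \cite{CLP,G}. The deterministic algorithm of \cite{Haeupler} links two nodes by pushes followed by pulls along intersecting trees, and intersections of random sets of size about $\sqrt n$ underlie \cite{MRWW}. Pairing an antisymmetric function with the likelihood ratio order is from \cite{SY}, and the log-concavity condition on the fanout is the one studied in \cite{Pemantle}. We obtain total positivity \cite{Karlin} of a push round from the random walk representation of \cite{CS}. The branching approximation in subsection \ref{ss:large} follows the one for pure pull in \cite{PR}.

Section \ref{s:conc} lists some questions that remain open.

\section{Two-Sided Representation}\label{s:rep}

Let $n\ge2$. In each round every node draws a fanout $\xi\in\{0,\dots,n-1\}$ from a fixed distribution and then a uniformly random \emph{contact set} of $\xi$ other nodes. All draws are independent. Let $A$ be the infected set when the round begins. A push round adds to $A$ the contact sets of its members. A pull round adds to $A$ the nodes whose contact sets meet $A$.

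Put $\pi_j\doteq\p(\xi=j)/\binom{n-1}{j}$. We call the fanout \emph{concentrated} if $\pi$ is log-concave and its support is an interval. The constant fanout $\xi=c\in\{1,\dots,n-1\}$ is concentrated. So is Binomial$(c,p)$ with $0<p<1$, which models $c$ calls that fail independently, because then $\pi_{j+1}/\pi_j$ is proportional to $(c-j)/(n-1-j)$. We call the fanout \emph{dispersed} if $\pi$ is positive and log-convex. By the Cauchy--Schwarz inequality, every mixture of Binomial$(n-1,p)$ distributions over $p\in(0,1)$ is dispersed.

For $0\le j\le n-1$, let $\rho(j)$ be the probability that a node's contact set misses $j$ given other nodes, and put $\rho(n)\doteq0$. Define
\[
\theta(j)\doteq\rho(j+1)/\rho(j)\qquad\text{for } j\le n-2\text{ with }\rho(j)>0 .
\]
For constant fanout, $\theta(j)=1-c/(n-1-j)$ is strictly decreasing, and $\rho(j)>0$ exactly when $j\le n-1-c$.

\begin{lemma}\label{l:theta}
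The function $\theta$ is nonincreasing for a concentrated fanout and nondecreasing for a dispersed one.
\end{lemma}

The proof is in the appendix.

Let $I_j$ be the number of infected nodes after round $j$. Let $P$ and $Q$ be its transition matrices on $\{1,\dots,n\}$ for a push and a pull round. A schedule is a word $w$ of length $t$ in the letters $P,Q$, which we also read as a matrix product. Our aim is to minimize the expected susceptible proportion
\[
U_k(w)\doteq\E[1-I_t/n\mid I_0=k].
\]
We write $\delta_k$ for the point mass at $k$, regarded as a row vector.

\subsection{Reading a schedule from both ends}

Two independent uniformly random sets of $a$ and $b$ nodes are disjoint with probability
\[
H(a,b)\doteq\binom{n-a}{b}\Big/\binom nb=H(b,a),
\]
which is $0$ if $a+b>n$. Thus $(wH)(a,b)$ is the probability that $w$, started with $a$ infected nodes, leaves a random set of $b$ nodes entirely susceptible. In particular $U_k(w)=(wH)(k,1)$. By the symmetry of the network, for any disjoint sets $A,B$ of sizes $a,b$,
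\begin{equation}\label{e:AB}
(wH)(a,b)=H(a,b)\,\p(w\text{ started from }A\text{ infects no node of }B).
\end{equation}
For a single round this gives
\begin{equation}\label{e:one}
(PH)(a,b)=H(a,b)\rho(b)^a,\qquad (QH)(a,b)=H(a,b)\rho(a)^b .
\end{equation}
Hence $PH=HQ^T$ and $QH=HP^T$, which is the symmetry lemma of \cite{CLP,G} in matrix form. Let $v^*$ be the word $v$ read backwards with $P$ and $Q$ interchanged. Moving the letters of $v$ across $H$ one at a time gives
\begin{equation}\label{e:two}
U_k(uv)=(\delta_k u)\,H\,(\delta_1v^*)^T .
\end{equation}
In words, one set grows from the sources according to $u$, another grows from a random target according to $v^*$, and the target stays susceptible if the two are disjoint. Taking $u$ empty shows that $U_1(w)=U_1(w^*)$.

\subsection{Comparing the two sides}

For probability vectors, write $\alpha\preceq\gamma$ if $\alpha(x)\gamma(y)\ge\alpha(y)\gamma(x)$ whenever $x<y$. This is the likelihood ratio order, and it is transitive \cite{SS}.

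\begin{lemma}\label{l:tp}
If $\alpha\preceq\gamma$, then $\alpha Q\preceq\gamma Q$. For a concentrated fanout, also $\alpha P\preceq\gamma P$.
\end{lemma}

The proof is in the appendix. Put $\mu_j\doteq\delta_1P^j$ and $\nu_j\doteq\delta_1Q^j$. Every probability vector $\gamma$ satisfies $\delta_1\preceq\gamma$. Applying the lemma $j$ times therefore gives, for $j\le i$,
\begin{equation}\label{e:mono}
\nu_j\preceq\nu_i,\qquad\text{and for a concentrated fanout}\qquad\mu_j\preceq\mu_i .
\end{equation}
The effect of changing one letter is described by the antisymmetric matrix
\[
D\doteq PH-QH,\qquad D(a,b)=H(a,b)\left(\rho(b)^a-\rho(a)^b\right).
\]

\begin{lemma}\label{l:pair}
Let $\alpha\preceq\gamma$. For a concentrated fanout, $D(a,b)\ge0$ whenever $a\ge b$, and $\gamma D\alpha^T\ge0$. For a dispersed fanout both inequalities are reversed. For a constant fanout, $D(a,b)>0$ if $a>b$, $a+b\le n$ and $\rho(b)>0$.
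\end{lemma}

\begin{proof}
When it is positive, $\rho(j)^{1/j}$ is the geometric mean of $\theta(0),\dots,\theta(j-1)$. It therefore inherits the monotonicity of $\theta$, strict or not. This gives the claims on $D(a,b)$. Antisymmetry gives
\begin{equation}\label{e:pair}
\gamma D\alpha^T=\sum_{a>b}D(a,b)\left(\gamma(a)\alpha(b)-\gamma(b)\alpha(a)\right),
\end{equation}
and each expression in parentheses is nonnegative.
\end{proof}

\section{A numerical comparison of schedules}\label{s:num}

Take $n=5$, $c=1$, $t=4$ and one source. Table \ref{tab} ranks the sixteen schedules using \eqref{e:two}. For example, $\mu_2=(0,1,9,6,0)/16$, so that $5U_1(PPQQ)=5\mu_2H\mu_2^T=21/512$.

\begin{table}[h]
\centering
\begin{tabular}{|l|c||l|c|}
\hline
$w$ & $5U_1(w)$ & $w$ & $5U_1(w)$\\
\hline
$PPQQ$ & 0.041 & $PQPP$, $QQPQ$ & 0.235\\
$PPPQ$, $PQQQ$ & 0.059 & $PPPP$, $QQQQ$ & 0.246\\
$PQPQ$ & 0.070 & $QPQP$ & 0.267\\
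$PPQP$, $QPQQ$ & 0.137 & $QPPP$, $QQQP$ & 0.347\\
$PQQP$, $QPPQ$ & 0.145 & $QQPP$ & 0.394\\
\hline
\end{tabular}
\caption{Expected number of susceptible nodes after four rounds}
\label{tab}
\end{table}

Since $D(a,1)\ge0$, a pull round always maximizes the expected number of immediate infections. Nevertheless $QQQQ$ leaves about six times as many susceptible nodes as $PPQQ$. The table has two further features. Replacing $QP$ by $PQ$ always helps, and the best and the worst schedule both switch in the middle. We now prove these in general.

\section{Optimal Schedules}\label{s:opt}

\begin{theorem}\label{t:exchange}
For a concentrated fanout, $PQH\le QPH$ entrywise. Consequently, for all words $u,v$ and all $k$,
\[
U_k(uPQv)\le U_k(uQPv).
\]
For a dispersed fanout both inequalities are reversed. For a constant fanout, $(PQH)(a,b)<(QPH)(a,b)$ if $a+b<n$ and $\rho(a)\rho(b)>0$.
\end{theorem}

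\begin{proof}
By \eqref{e:two},
\begin{equation}\label{e:swap}
U_k(uQPv)-U_k(uPQv)=(\delta_ku)(QPH-PQH)(\delta_1v^*)^T ,
\end{equation}
so it suffices to compare entries. Those with $a+b>n$ vanish. For the others we use \eqref{e:AB}. Fix disjoint sets $A,B$ of sizes $a,b$, and let $R$ consist of the remaining $m=n-a-b$ nodes.

In either order of the two rounds, $B$ can stay susceptible only if no node of $A$ contacts $B$ in the push round and no node of $B$ contacts $A$ in the pull round. This event $G$ has probability $\rho(b)^a\rho(a)^b$ in both orders. If this probability or $m$ is zero, the two entries are equal. Assume otherwise, and let $f_{QP}$ and $f_{PQ}$ be the conditional probabilities, given $G$, that $B$ stays susceptible.

In the order $QP$, a node of $R$ carries the data to $B$ exactly when it contacts $A$ in the first round and $B$ in the second. These events are independent of each other and of $G$. Hence
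\begin{equation}\label{e:fQP}
f_{QP}=\left[1-(1-\rho(a))(1-\rho(b))\right]^m .
\end{equation}

Now consider the order $PQ$ with a concentrated fanout, and write $x=\theta(a)$, $y=\theta(b)$. Lemma \ref{l:theta} gives, with the convention $0^0=1$,
\begin{equation}\label{e:geo}
\rho(a+j)\le\rho(a)x^j,\qquad\rho(b+j)\le\rho(b)y^j,\qquad 0\le j\le m.
\end{equation}
Let $S$ be the set of nodes of $R$ that $A$ infects in the push round, conditioned on $G$. Then $B$ stays susceptible if its contacts in the pull round also miss $S$. Therefore
\[
f_{PQ}=\E\left[\left(\frac{\rho(a+|S|)}{\rho(a)}\right)^{b}\right]\le\E\left[x^{b|S|}\right].
\]
Let $S'$ be an independent set that contains each node of $R$ independently with probability $1-x^b$. The last expectation equals $\p(S\cap S'=\emptyset)$. We compute this probability again, now conditioning on $S'$:
\begin{equation}\label{e:fPQ}
f_{PQ}\le\E\left[\left(\frac{\rho(b+|S'|)}{\rho(b)}\right)^{a}\right]
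\le\E\left[y^{a|S'|}\right]
=\left[1-(1-x^b)(1-y^a)\right]^m .
\end{equation}
By \eqref{e:fQP} and \eqref{e:fPQ}, it remains to show that
\begin{equation}\label{e:rearr}
(1-x^b)(1-y^a)\ \ge\ (1-x^a)(1-y^b)\ \ge\ (1-\rho(a))(1-\rho(b)).
\end{equation}
This statement is symmetric in $a$ and $b$, so let $a\ge b$. Then $x\le y$. The difference of the first two products in \eqref{e:rearr} is
\[
(1-x)(1-y)\sum_{i=b}^{a-1}\sum_{j=0}^{b-1}\left(y^ix^j-x^iy^j\right)\ge0 .
\]
The second inequality holds because $\rho(a)=\theta(0)\cdots\theta(a-1)\ge x^a$ and likewise $\rho(b)\ge y^b$. For a constant fanout these two bounds are strict, and so $f_{PQ}<f_{QP}$.

For a dispersed fanout $\theta$ is nondecreasing. This reverses \eqref{e:geo}, the inequality $x\le y$, and the bounds on $\rho(a)$ and $\rho(b)$. Every inequality in \eqref{e:fPQ} and \eqref{e:rearr} is then reversed.
\end{proof}

We call $P^sQ^{t-s}$ a \emph{half time schedule} if $s\in\{\lfloor t/2\rfloor,\lceil t/2\rceil\}$.

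\begin{theorem}\label{t:half}
Let $n\ge2$, $t\ge1$ and $s\in\{\lfloor t/2\rfloor,\lceil t/2\rceil\}$. Let $w$ be any schedule of length $t$.
\begin{enumerate}
\item[(a)] For a concentrated fanout,
\[
U_1(P^sQ^{t-s})\le U_1(w)\le U_1(Q^sP^{t-s}).
\]
\item[(b)] For a constant fanout $c$ and $n\ge2c+3$, the first inequality is strict unless $w$ is a half time schedule.
\item[(c)] For a dispersed fanout, $U_1(Q^sP^{t-s})\le U_1(w)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{e:two}, the functions
\[
F(i,j)\doteq U_1(P^iQ^j)=\mu_iH\mu_j^T,\qquad \tilde F(i,j)\doteq U_1(Q^iP^j)=\nu_iH\nu_j^T
\]
are symmetric in $i$ and $j$. The identities $HP^T=QH$ and $HQ^T=PH$ give
\begin{equation}\label{e:incr}
\begin{aligned}
F(i+1,j)-F(i,j+1)&=\mu_iD\mu_j^T,\\
\tilde F(i+1,j)-\tilde F(i,j+1)&=-\nu_iD\nu_j^T .
\end{aligned}
\end{equation}

(a) For $i\ge j$, Lemma \ref{l:pair} and \eqref{e:mono} show that the first difference is nonnegative and the second is nonpositive. So $F(i,t-i)$ is smallest and $\tilde F(i,t-i)$ is largest at $i=s$. If $w$ has $i$ push rounds, sorting its letters by adjacent exchanges and using Theorem \ref{t:exchange} gives
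\[
F(i,t-i)\le U_1(w)\le\tilde F(t-i,i).
\]

(c) Here sorting gives $U_1(w)\ge\tilde F(t-i,i)$. The second difference in \eqref{e:incr} is now nonnegative for $i\ge j$, so $\tilde F(i,t-i)$ is smallest at $i=s$.

(b) We first show that $\mu_iD\mu_j^T>0$ for $i>j$. It suffices to find one positive term in \eqref{e:pair}. The first push round leads to the state $c+1$. The entries $P(c+1,c+1)$, $P(c+1,c+2)$ and $P(c+2,c+2)$ are positive, and in particular $\mu_i(c+1)>0$ for $i\ge1$. The assumption on $n$ gives $\rho(c+1)>0$.

If $j=0$, the term $(a,b)=(c+1,1)$ is positive. If $j\ge1$, take $(a,b)=(c+2,c+1)$, for which $D(a,b)>0$ by Lemma \ref{l:pair}. The ratios $z_i\doteq\mu_i(c+2)/\mu_i(c+1)$ satisfy
\[
z_1=0,\qquad z_{i+1}=\frac{P(c+1,c+2)+P(c+2,c+2)z_i}{P(c+1,c+1)} .
\]
They are therefore strictly increasing, and this term is positive. Thus the half time schedules are the only optimal ones of the form $P^iQ^j$.

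If $w$ is not of this form, the last exchange that sorts it turns $P^{i-1}QPQ^{j-1}$ into $P^iQ^j$ for some $i,j\ge1$. By \eqref{e:swap}, this lowers $U_1$ by $\mu_{i-1}(QPH-PQH)\mu_{j-1}^T$. There are $a,b\in\{1,c+1\}$ with $\mu_{i-1}(a)\mu_{j-1}(b)>0$. They satisfy the conditions for strict inequality in Theorem \ref{t:exchange}, so $w$ is not optimal.
\end{proof}

The bound on $n$ in (b) is sharp. If $n\le2c+2$ and $i,j\ge1$, then
\[
F(i,j)=P(c+1,c+1)^{i+j-2}H(c+1,c+1),
\]
which depends only on $i+j$. The fanout Binomial$(n-1,p)$ with $0<p<1$ is both concentrated and dispersed, so for it all schedules of a given length have the same $U_1$. The advantage of pushing first thus comes from the regularity of the number of calls.

From here on the fanout is a constant $c$, and $\beta\doteq c+1$.

\subsection{Several initially infected nodes}\label{ss:k}

By Theorem \ref{t:exchange}, for every $k$ some optimal schedule has the form $P^sQ^{t-s}$. The next result bounds $s$. Its second part concerns \emph{feedback rules}, which choose the type of each round after observing all earlier rounds. It extends \cite[Proposition 1]{CS}, in non-strict form, to finite networks and several rounds.

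\begin{proposition}\label{p:k}
(a) If $k\ge\beta^j$ for an integer $j\ge0$, then $U_k$ is minimized by a schedule $P^sQ^{t-s}$ with $s\le\max(0,\lfloor(t-j)/2\rfloor)$.

(b) If $k\ge\min(n/2,\beta^{t-1})$, then pulling in all $t$ rounds maximizes $\E[I_t]$ among all feedback rules.
\end{proposition}

\begin{proof}
For $i+r=t-1$, formula \eqref{e:two} gives
\begin{equation}\label{e:k}
U_k(P^{i+1}Q^r)-U_k(P^iQ^{r+1})=\delta_kP^iD\mu_r^T .
\end{equation}
(a) The vector $\mu_j$ is supported in $[1,\beta^j]$, so $\mu_j\preceq\delta_k$. If $i\ge\lfloor(t-j)/2\rfloor$, then $r\le i+j$ and $\mu_r\preceq\mu_{i+j}\preceq\delta_kP^i$. By Lemma \ref{l:pair}, the difference \eqref{e:k} is then nonnegative.

(b) We use induction on $t$. Since $I_1\ge k$, pulling is optimal after the first round. It remains to check \eqref{e:k} for $i=0$. Every $b$ in the support of $\mu_{t-1}$ satisfies $b\le k$ or $k+b>n$, and in both cases $D(k,b)\ge0$.
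\end{proof}

\subsection{Comparison of schedules for large networks}\label{ss:large}

For a word $u$, consider a branching process that starts with one individual and has one generation for each letter. At a letter $P$ every individual has $\beta$ children, and at a letter $Q$ it has $1+\mathrm{Poisson}(c)$ children. Let $Z_u$ be the size of the last generation, and let $Z'$ refer to an independent process of the same kind.

\begin{theorem}\label{t:branch}
Write a schedule of length $t$ as $w=uv$, where $u$ has length $\lfloor t/2\rfloor$. There is a constant $C$, depending only on $c$, such that
\[
\left|U_1(w)-\E\left[\exp\left(-Z_uZ'_{v^*}/n\right)\right]\right|\le C\beta^{3t/2}/n^2 .
\]
\end{theorem}

The proof is in the appendix. When $\beta^t$ is of order $n$, the error is $O(n^{-1/2})$ uniformly over all schedules.

\begin{corollary}\label{c:loss}
Fix $c$. Let $w_n$ be schedules of lengths $t_n$ such that $x_n\doteq\beta^{t_n}/n$ stays in a compact subset of $(0,\infty)$. Then $U_1(w_n)\ge e^{-x_n}-o(1)$. Moreover, $U_1(w_n)-e^{-x_n}\to0$ if and only if the lengths of the initial run of pushes and the final run of pulls both tend to infinity.
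\end{corollary}

\begin{proof}
We drop the index $n$. The variable $W\doteq Z_uZ'_{v^*}/\beta^t$ has mean $1$. The function
\[
\psi(y)\doteq e^{-xy}-e^{-x}+xe^{-x}(y-1)
\]
is convex, nonnegative, and zero only at $y=1$. Theorem \ref{t:branch} gives $U_1(w)-e^{-x}=\E[\psi(W)]+o(1)$, which proves the first claim.

A letter $Q$ in position $j$ of $u$ contributes $c\beta^{-j-1}$ to the variance of $Z_u/\E[Z_u]$, and a letter $P$ contributes nothing. The same holds for $v^*$. If both runs grow, then $W\to1$ in $L^2$ and $\E[\psi(W)]\to0$.

Otherwise, along a subsequence, the first $Q$ of $u$ or of $v^*$ is in a fixed position $j$. With probability $\exp(-c\beta^{j-1})$ all Poisson variables of that generation vanish, and given this event $W$ has mean $1/\beta$. By Jensen's inequality, $\E[\psi(W)]\ge\exp(-c\beta^{j-1})\psi(1/\beta)$, which is bounded away from $0$.
\end{proof}

So in this regime the optimum is flat to first order around half time, but pure push and pure pull each lose a positive proportion of the network. The same is true of $P^sQ^{t-s}$ whenever $s$ is large enough for the pushes to infect half of the network, because $\beta^s\ge n/2$ keeps $t-s$ bounded.

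\subsection{The value of observing the network}\label{ss:feedback}

We will use the following bounds:
\begin{equation}\label{e:H}
\begin{aligned}
H(a,b)&\le e^{-ab/n},\\
H(a,b)&\ge\exp\left(-\frac{ab}{n}-\frac{2ab(a+b)}{n^2}\right)\quad\text{if }a+b\le n/2 .
\end{aligned}
\end{equation}
They follow from $H(a,b)=\prod_{i=0}^{b-1}(1-a/(n-i))$, which holds for $a+b\le n$. Each factor is at most $e^{-a/n}$, and for $a+b<n$ it is at least $e^{-a/(n-a-b)}$.

\begin{theorem}\label{t:feedback}
Fix $c$, start with one infected node, and suppose that $x\doteq\beta^t/n\le(c+2)\log n$. Then, uniformly in $t$, a half time schedule has
\[
\E[n-I_t]=ne^{-x}\left(1+O(n^{-1/5})\right),
\]
and every feedback rule has $\E[n-I_t]\ge ne^{-x}(1-O(n^{-1/5}))$.
\end{theorem}

\begin{proof}
Let $s=\lfloor t/2\rfloor$ and $r=t-s$. Extend $H$ by zero to all pairs of positive integers. The decrement $H(a,b)-H(a,b+1)$ equals $\binom{n-b-1}{a-1}/\binom na$ for $a+b\le n$ and is zero otherwise. Hence $H$ is nonincreasing and convex in each argument.

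From the state $b$, a round of either type leads to a state with mean at most $\beta b$. For pull this follows from $1-\rho(b)\le bc/(n-1)$. The identities $PH=HQ^T$ and $QH=HP^T$ and Jensen's inequality now give
\[
(PH)(a,b)\ge H(a,\beta b),\qquad(QH)(a,b)\ge H(a,\beta b).
\]
So $H(I_j,\beta^{t-j})$ is a submartingale under every feedback rule. Using this, and then Jensen's inequality with $\E[I_s]\le\beta^s$, we get
\[
\E[1-I_t/n]=\E[H(I_t,1)]\ge\E[H(I_s,\beta^r)]\ge H(\beta^s,\beta^r).
\]
By \eqref{e:H}, the right side is at least $e^{-x}(1-O(n^{-1/2}\log^{3/2}n))$. This proves the lower bound, which applies in particular to schedules.

For the upper bound, run pure push from one node. Let $L_j\doteq\beta I_{j-1}-I_j$ be the number of wasted calls in round $j$. Then $L_1=0$ and
\[
I_i=\beta^i(1-\Lambda_i),\qquad\Lambda_i\doteq\sum_{j=2}^i\beta^{-j}L_j .
\]
The product of two numbers $1-\Lambda$ and $1-\Lambda'$ with $\Lambda,\Lambda'\ge0$ is at least $1-\Lambda-\Lambda'$. So \eqref{e:two} and \eqref{e:H} give
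\begin{equation}\label{e:upper}
U_1(P^sQ^r)=U_1(P^rQ^s)\le e^{-x}\,\E\left[e^{x\Lambda_s}\right]\E\left[e^{x\Lambda_r}\right].
\end{equation}
Reveal the calls of round $j$ one at a time. There are at most $\beta^j$ of them. Each is uniform over at least $n-c$ nodes, of which at most $\beta^j$ already have the data. Therefore, for $y\ge0$,
\[
\E\left[e^{yL_j}\mid\text{earlier rounds}\right]\le\exp\left(\beta^{2j}(e^y-1)/(n-c)\right).
\]
Conditioning successively gives, for $i\le r$,
\[
\log\E\left[e^{x\Lambda_i}\right]\le\frac1{n-c}\sum_{j=2}^r\beta^{2j}\left(e^{x\beta^{-j}}-1\right).
\]
The terms with $\beta^j\ge x$ contribute $O(x\beta^r/n)=O(n^{-1/2}\log^{3/2}n)$. In the other terms, $e^{x\beta^{-j}}\le n^{(c+2)/(c+1)^2}\le n^{3/4}$, so they contribute $O(x^2n^{-1/4})$. Both amounts are $O(n^{-1/5})$, and \eqref{e:upper} completes the proof.
\end{proof}

In particular, fix $0<\varepsilon\le1/\beta$. By Markov's inequality, a half time schedule with $\lceil\log_\beta((1+\varepsilon)n\log n)\rceil$ rounds infects the entire network with probability $1-O(n^{-\varepsilon})$.

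\section{Conclusion}\label{s:conc}

A pull round, seen from the target, is a push round. A schedule of the form $P^iQ^j$ therefore divides its rounds between two push processes that try to meet. For a concentrated fanout, the exchange inequality shows that only these schedules need to be considered. For a single source, total positivity shows that the rounds should be divided equally.

For several sources we have determined the form of an optimal schedule, but in general only a bound on its switching round. We have not found the best feedback rule in a finite network, apart from Proposition \ref{p:k}(b). Our exact results concern the expected number of infected nodes, and we do not know which schedule maximizes the probability that all nodes are infected by a given round. It would also be interesting to let the fanout vary between rounds, as proposed in \cite{CS}.

\appendix
\section{Proofs}

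For $0\le j\le m\le n-1$, let $\pi^{(m)}_j$ be the probability that a node's contact set intersects $m$ given other nodes in a given subset of size $j$. Then
\begin{equation}\label{e:pi}
\pi^{(n-1)}=\pi,\qquad\pi^{(m-1)}_j=\pi^{(m)}_j+\pi^{(m)}_{j+1},\qquad\rho(m)=\pi^{(m)}_0 .
\end{equation}
Convolution with $(1,1)$ preserves log-concavity with interval support, and a sum of positive log-convex sequences is log-convex. Every $\pi^{(m)}$ therefore inherits either property from $\pi$.

\begin{proof}[Proof of Lemma \ref{l:theta}]
For $1\le j\le n-2$, write $\sigma=\pi^{(j+1)}$. By \eqref{e:pi},
\[
\rho(j+1)=\sigma_0,\qquad\rho(j)=\sigma_0+\sigma_1,\qquad\rho(j-1)=\sigma_0+2\sigma_1+\sigma_2 .
\]
Thus $\rho(j)^2-\rho(j-1)\rho(j+1)=\sigma_1^2-\sigma_0\sigma_2$, which has the required sign.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:tp}]
A stochastic matrix $M$ whose rows increase in the order $\preceq$ preserves this order. Indeed, for $x<y$, the difference $(\alpha M)(x)(\gamma M)(y)-(\alpha M)(y)(\gamma M)(x)$ equals
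\[
\sum_{a<b}\left(\alpha(a)\gamma(b)-\alpha(b)\gamma(a)\right)\left(M(a,x)M(b,y)-M(a,y)M(b,x)\right)\ge0 .
\]
Row $a$ of $Q$ is the law of $n-\mathrm{Binomial}(n-a,\rho(a))$. Binomial laws increase in the order $\preceq$ with each of their parameters, and both parameters here are nonincreasing in $a$. So the rows of $Q$ increase.

For $P$ we let the infected nodes make their selections one after another, as in \cite{CS}. If $x=n-m$ nodes have the data, one selection has the transition probabilities
\[
K(x,x+j)=\binom mj\pi^{(m)}_j ,
\]
and row $a$ of $P$ is $\delta_aK^a$. Let $m\ge1$ and let $[j_0,j_1]$ be the support of $\pi^{(m)}$. By \eqref{e:pi}, $K(x+1,x+j)$ vanishes unless $j_0\le j\le j_1+1$. For $j_0\le j\le j_1$,
\[
\frac{K(x+1,x+j)}{K(x,x+j)}=\frac jm\left(1+\frac{\pi^{(m)}_{j-1}}{\pi^{(m)}_j}\right),
\]
where $\pi^{(m)}_{-1}\doteq0$. By log-concavity this ratio is nondecreasing in $j$. So the rows of $K$ increase, and $K$ preserves $\preceq$.

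For $a<b$, the vector $\delta_bK^{b-a}$ is supported above $a$, so $\delta_a\preceq\delta_bK^{b-a}$. Multiplying by $K^a$ gives $\delta_aK^a\preceq\delta_bK^b$. Thus the rows of $P$ increase.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:branch}]
The letter $C$ denotes constants that depend only on $c$. Put $p=c/(n-1)$. From a state $a<n$, a given susceptible node is infected with probability $q=1-(1-p)^a$ in a push round and $q=1-\rho(a)$ in a pull round. In both cases
\[
ap-a^2p^2/2\le1-(1-p)^a\le q\le ap .
\]
The mean number of new infections therefore lies between $ca-Ca^2/n$ and $ca$. This is also true for $a=n$.

In a push round the number of new infections is at most $ca$, so its $L^1$ distance from $ca$ is at most $Ca^2/n$. In a pull round it is Binomial$(n-a,q)$. A Bernoulli$(q)$ and a Poisson$(q)$ variable can be coupled at $L^1$ distance $2(e^{-q}-1+q)\le q^2$. Two Poisson variables can be coupled at $L^1$ distance equal to the difference of their means. So the binomial can be coupled with a Poisson$(ca)$ variable at $L^1$ distance at most $Ca^2/n$.

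Follow any word from $I_0=1$, and let $Z_j$ be the size of generation $j$ of its branching process. We have $\E[I_j]\le\beta^j=\E[Z_j]$ and $\E[I_{j+1}^2\mid I_j]\le\beta^2I_j^2+cI_j$. Hence $\E[I_j^2]\le2\beta^{2j}$. Branching steps from populations $a$ and $z$ can be coupled at $L^1$ distance $\beta|a-z|$. Combining these couplings gives
\[
\E|I_{j+1}-Z_{j+1}|\le\beta\,\E|I_j-Z_j|+C\beta^{2j}/n ,
\]
and so $\E|I_j-Z_j|\le C\beta^{2j}/n$.

Apply this independently to $u$ and $v^*$, and call the final infected counts $X$ and $Y$. By \eqref{e:two}, $U_1(w)=\E[H(X,Y)]$. For all $a,b\ge1$,
\[
0\le e^{-ab/n}-H(a,b)\le8ab(a+b)/n^2 .
\]
For $a+b\le n/2$ this follows from \eqref{e:H}. Otherwise $ab\ge(a+b)/2>n/4$, and the right side exceeds $1$. The moment bounds now give
\[
\left|U_1(w)-\E\left[e^{-XY/n}\right]\right|\le C\beta^{3t/2}/n^2 .
\]
Finally, by independence,
\[
\E\left|e^{-XY/n}-e^{-Z_uZ'_{v^*}/n}\right|
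\le\frac{\E|X-Z_u|\,\E[Y]+\E[Z_u]\,\E|Y-Z'_{v^*}|}{n}\le\frac{C\beta^{3t/2}}{n^2}.\qedhere
\]
\end{proof}

\end{document}
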